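# Some Sharp Theorems on the Imitation of Linear Learning Models by Finite State Models

Claude

*Autonomous unpublished manuscript*

The question whether learning is incremental or moves among finitely many states is given a quantitative answer for the two-choice linear model. Suppose that the limit points are interior and that the smallest learning rate is $\theta$. The least number of states with which a finite state model can imitate the linear model in all experiments of $n$ trials is $(\log n/|\log(1-\theta)|)^{1/2}+O(1/\theta)$, and it is at least of order $1/\theta$ once $n\geqslant 12/\theta$. Both estimates are uniform in $n$ and $\theta$. Thus, as the number of states passes through the order $1/\theta$, the number of trials needed to separate the two kinds of model jumps from linear to exponential in $1/\theta$. Results are also given for limit points 0 and 1, and for any number of responses.

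## 1. INTRODUCTION

Consider a subject who chooses between responses $A_1$ and $A_2$ on each of a series of trials, and who then receives one of two outcomes. The *event* $e=(i,j)$ occurs when $A_i$ is followed by outcome $j$. Two kinds of model have long competed for this situation. In an incremental model the probability of $A_1$ moves through a continuum. In a finite state, or all-or-none, model the subject jumps at random among finitely many unobserved states.

Norman (1968) showed that ergodic models of the two kinds obey the same limit theorems. He also suggested that the variability of response counts might reveal whether slow learning consists of small steps or of rare ones. The present paper asks how much can be found out in this way, or in any other. How many trials does it take to tell an incremental learner from *every* learner with $N$ states?

In the *linear model* (Bush and Mosteller, 1955) the probability $p$ of $A_1$ starts at $p_1$, and the event $e=(i,j)$ changes it to

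$$f_e(p)=\lambda_ep+\theta_e\gamma_j,\qquad 0<\theta_e<1,\quad \lambda_e=1-\theta_e. \tag{1.1}$$

The *limit points* satisfy $0\leqslant\gamma_2<\gamma_1\leqslant1$. Put

$$\theta=\min_e\theta_e,\qquad \lambda=1-\theta,\qquad \kappa=\log(1/\lambda).$$

Let $\varphi_e(p)$ be $p$ or $1-p$ according as the response in $e$ is $A_1$ or $A_2$, and let $T_e\psi=\varphi_e\cdot(\psi\circ f_e)$. For a word $w=e_1\cdots e_k$ of length $|w|=k$, write

$$f_w=f_{e_k}\circ\cdots\circ f_{e_1},\quad T_w=T_{e_1}\cdots T_{e_k},\quad \varphi_w=T_w1,\quad P(w)=\varphi_w(p_1).$$

Then $P(w)$ is the probability of the responses in $w$ when the outcomes in $w$ are delivered, and

$$P(uv)=P(u)\,\varphi_v(f_u(p_1)). \tag{1.2}$$

**DEFINITION 1.1.** An *$N$-state model* consists of a probability row vector $\pi$ and nonnegative $N\times N$ matrices $M_e$ such that $M_{i1}\mathbf 1=M_{i2}\mathbf 1$ and $(M_{1j}+M_{2j})\mathbf 1=\mathbf 1$.

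Here $M_{ij}(s,s')$ is the probability that a subject in state $s$ makes response $A_i$ and, if given outcome $j$, moves to $s'$. The counterpart of $P(w)$ is $P'(w)=\pi M_{e_1}\cdots M_{e_k}\mathbf 1$.

An *experiment of size $n$* consists of $n$ trials on one or more independent subjects, run in succession. Each outcome, and each decision to start a new subject, may depend on everything observed so far and on auxiliary randomization.

**DEFINITION 1.2.** The *distance* $\Delta_n$ between a linear and a finite state model is the supremum, over experiments of size $n$, of the total variation distance between the two distributions of the data. The least number of states of a model with $\Delta_n\leqslant.05$ is denoted $N(n)$.

If $\Delta_n\leqslant.05$, a test of either model at level .05 has power at most .10 against the other.

The following hypotheses, in which $0<\tau<1/2$, specify the range over which the estimates are uniform.

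**H1.** $\gamma_2+\tau\leqslant p_1\leqslant\gamma_1-\tau$.

**H2.** $\theta_e\leqslant\min(\theta/\tau,\,1-\tau)$ *for all* $e$.

**H3.** $\tau\leqslant\gamma_2$ *and* $\gamma_1\leqslant1-\tau$.

Every model with $\gamma_2<p_1<\gamma_1$ satisfies H1 and H2 for some $\tau$. Under H2, $\theta\leqslant\kappa\leqslant\theta/\tau$ and $\lambda_e\geqslant\exp(-\theta/\tau^2)$. Except in the Appendix, $c$ and $C$ denote positive constants that depend only on $\tau$ and may change from line to line.

## 2. SURVEY OF RESULTS

Earlier work is discussed in Sec. 4.

### A. The Main Theorem

**THEOREM 2.1.** *Under* H1–H3,

$$\bigl|N(n)-(\kappa^{-1}\log n)^{1/2}\bigr|\leqslant C/\theta \tag{2.1}$$

*for all $n\geqslant1$, and $N(n)\geqslant c/\theta$ for all $n\geqslant12/\theta$. Consequently, for $n\geqslant12/\theta$,*

$$c\left[\frac1\theta+\Bigl(\frac{\log n}{\theta}\Bigr)^{1/2}\right]\leqslant N(n)\leqslant C\left[\frac1\theta+\Bigl(\frac{\log n}{\theta}\Bigr)^{1/2}\right]. \tag{2.2}$$

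For a fixed model, (2.1) determines $N(n)$ to within an additive constant.

The theorem can also be read in terms of trials. Let $n^*(N)$ be the least $n$ for which $N(n)>N$. If $N<c/\theta$, then $n^*(N)\leqslant\lceil12/\theta\rceil$. If $N\geqslant C/\theta$, then

$$\kappa(N-C/\theta)^2\leqslant\log n^*(N)\leqslant\kappa(N+C/\theta)^2.$$

Thus a short experiment shows that a slow linear learner has at least of order $1/\theta$ states. To improve that conclusion by more than a certain constant factor takes exponentially many trials.

Theorem 2.1 follows from Theorems 2.2, 2.4, and 2.5.

### B. Theorems Concerning Imitation

The upper bound comes from an explicit model whose states are the final scores of a race to $K$ points.

**THEOREM 2.2.** *Assume* H1–H3. *Let $N=2K$, where $K$ is an integer with $K\geqslant1+2/(\theta\tau)$, and suppose that*

$$\epsilon=(4/\tau)^N e^{2/\theta}\lambda^{N(N-1)/2}\leqslant\tau\theta/2. \tag{2.3}$$

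*There is an $N$-state model whose conditional probability of $A_1$, after every history, is within $\epsilon$ of that of the linear model. For this model, $\Delta_n\leqslant\epsilon(n/\tau)^{1/2}$.*

A second construction needs none of H1–H3. A *sampling model* has $m$ elements, each conditioned to one of the responses. Initially they are conditioned to $A_1$ independently with probability $p_1$. On each trial an element chosen at random determines the response. After the event $e=(i,j)$, a sample is formed from that element and others chosen at random, its size having a prescribed distribution $\nu_e$ on $\{1,\ldots,m\}$. Each sampled element is then independently conditioned to $A_1$ with probability $\gamma_j$, and otherwise to $A_2$. The state is the number of elements conditioned to $A_1$, so there are $m+1$ states.

**THEOREM 2.3.** *For any linear model:*

(i) *For each $m$ there is a sampling model with $m$ elements and $\Delta_n\leqslant n\lambda^m$.*

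(ii) *For each integer $D\geqslant1$ there is a sampling model with $(D+1)\lceil\kappa^{-1}\log2\rceil$ elements and*

$$\Delta_n\leqslant n\,e^{2/\theta}\lambda^{D(D+1)/2}. \tag{2.4}$$

### C. Theorems Concerning Discrimination

The lower bounds allow limit points 0 and 1.

**THEOREM 2.4.** *Under* H1 *and* H2, $N(n)\geqslant(\kappa^{-1}\log n)^{1/2}-C/\theta$.

**THEOREM 2.5.** *Under* H1 *and* H2, $N(n)\geqslant c/\theta$ *whenever* $n\geqslant12/\theta$.

The experiment behind Theorem 2.5 uses one subject, a constant outcome, and the number of $A_1$ responses in a block of trials. The statistic to which Norman drew attention therefore serves against all models with few states at once.

## 3. EXAMPLES

### A. Limit Points 0 and 1

The choice $\gamma_1=1$, $\gamma_2=0$ gives the four-operator model of Norman (1968, Sec. 3A). Theorems 2.3–2.5 have the following immediate consequence.

**COROLLARY 3.1.** *If a four-operator model satisfies* H1 *and* H2, *then every limit point of $N(n)/(\kappa^{-1}\log n)^{1/2}$, as $n\to\infty$, lies between $1$ and $2^{1/2}\lceil\kappa^{-1}\log2\rceil$. Also*

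$$c/\theta\leqslant N(n)\leqslant2+\theta^{-1}\log(20n)\qquad\text{for } n\geqslant12/\theta.$$

Thus $N(n)$ has exact order $(\log n)^{1/2}$. The exact constant, and the validity of the uniform estimate (2.2), are not settled here for these limit points.

When the $\theta_e$ are equal, the sample can be drawn before the response, and $A_1$ then has probability equal to the proportion of the sample conditioned to it. This is a component model in the sense of Estes (1959). For $\theta_e=1/2$ and $D=9$, the construction gives ten elements, from which a subset of odd size is drawn uniformly at random. By (2.4), $\Delta_n\leqslant1.6\times10^{-12}n$. This eleven-state model imitates the linear model, under every reinforcement schedule, for thirty billion trials.

### B. Occasional Guessing

Suppose that a subject who follows a four-operator model guesses at random, with probability $2\delta\in(0,1)$, on each trial. The probability of $A_1$ is then $\delta+(1-2\delta)p$, and this quantity obeys (1.1) with limit points $1-\delta$ and $\delta$. Hence Theorem 2.1 applies, however small the guessing rate, with constants that depend on it.

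## 4. SOME REMARKS ON PREVIOUS WORK

Classical comparisons, such as those of Bower (1961) and Yellott (1969), set a linear model against particular all-or-none models. Estes and Suppes (1959) derived linear models as limits of stimulus sampling models when the number of elements tends to infinity. Theorem 2.3(i) is an elementary quantitative statement of that kind, and little novelty is claimed for it.

Two of the tools below come from the theory of functions of Markov chains. The use of matrix rank to bound the number of states goes back to Blackwell and Koopmans (1957) and Gilbert (1959). The construction of chains from invariant polyhedral cones is due to Dharmadhikari (1963) and Heller (1965). What is new in Sec. 5A is a cone with no more generators than dimensions that is invariant as soon as the dimension exceeds $C/\theta$.

Finesso, Grassi, and Spreij (2010) treat approximation by a hidden chain of assigned size as an optimization problem. Marzen and Crutchfield (2017) obtain finite predictors by partitioning a continuous state space, and their general bounds on the number of states are powers of the length of the record. Fanizza, Lumbreras, and Winter (2022) use the location of eigenvalues of nonnegative matrices to bound the size of exact realizations from below. No earlier determination of $N(n)$ for the linear model is known to the author.

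The parity device of Sec. 5B is a standard way of producing limited independence; see Benjamini, Gurel-Gurevich, and Peled (2012). Lemma 6.4 is a relative of the theorem of Aldous and Shepp (1987) that the Erlang distribution is the least variable absorption time of a chain with a given number of states. A version involving probabilities instead of moments is needed here, so a proof is supplied.

## 5. PROOFS OF THEOREMS CONCERNING IMITATION

Throughout this section, $x=p$ and $y=1-p$.

### A. Proof of Theorem 2.2

Let $\mathscr P$ be the space of polynomials in $p$ of degree less than $N=2K$. Let $\Pi\psi$ be the remainder of $\psi$ on division by $x^Ky^K$. If a coin with success probability $p$ is tossed until $K$ successes or $K$ failures have appeared, the $N$ possible final scores $s$ have probabilities $b_s(p)$ given by

$$\binom{K-1+l}{l}x^Ky^l\quad\text{and}\quad\binom{K-1+l}{l}x^ly^K,\qquad0\leqslant l<K.$$

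These polynomials sum to 1. They form a basis of $\mathscr P$, since a relation $x^K\psi_1+y^K\psi_2=0$ with both degrees below $K$ forces $x^K$ to divide $\psi_2$. Let $\mathscr C$ be the cone of their nonnegative combinations.

**LEMMA 5.1.** *Each operator $\Pi T_e$ maps $\mathscr C$ into $\mathscr C$.*

*Proof.* First,

$$\Pi(x^iy^j)\in\mathscr C,\qquad0\leqslant i,j\leqslant K. \tag{5.1}$$

This is clear if either exponent is $K$. The other cases follow by downward induction from

$$x^iy^j=x^{i+1}y^j+x^iy^{j+1}. \tag{5.2}$$

Next,

$$\Pi\bigl((x^{K+1}+x^{K-1})y^j\bigr)\in\mathscr C,\qquad0\leqslant j<K. \tag{5.3}$$

Indeed, $x^2+1=2x+y^2$, so the polynomial in question is $2x^Ky^j+x^{K-1}y^{j+2}$. If $j\leqslant K-2$, (5.1) applies. If $j=K-1$, it applies after the substitution $x^{K-1}y^{K+1}=x^{K-1}y^K-x^Ky^K$, whose last term is removed by $\Pi$.

By symmetry it is enough to treat the generator $x^Ky^l$. If $\gamma$ is the limit point for $e$, then

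$$T_e(x^Ky^l)=\varphi_e\cdot(\lambda_ex+\theta_e\gamma)^K\bigl(\lambda_ey+\theta_e(1-\gamma)\bigr)^l.$$

The last factor is a nonnegative combination of powers $y^j$ with $j<K$. The middle factor is $\sum c_ix^i$, where $c_i\geqslant0$ and

$$c_{K-2}/c_K=\binom K2(\theta_e\gamma/\lambda_e)^2\geqslant1$$

by H3 and the choice of $K$. If $\varphi_e=y$, every term is covered by (5.1). If $\varphi_e=x$, the only exceptions are the terms $c_Kx^{K+1}y^j$. Each can be paired with an equal part of $c_{K-2}x^{K-1}y^j$, and then (5.3) applies. Q.E.D.

Define the model by

$$\pi_s=b_s(p_1),\qquad \Pi T_eb_{s'}=\sum_sb_sM_e(s,s').$$

By the lemma, $M_e\geqslant0$. Summation over $s'$ shows that the row sums of $M_e$ are the coordinates of $\varphi_e$ in the basis $\{b_s\}$. Hence Def. 1.1 is satisfied.

For a history $h=e_1\cdots e_t$ and any polynomial $\psi$, put

$$L_h(\psi)=(\Pi T_{e_1}\cdots\Pi T_{e_t}\Pi\psi)(p_1).$$

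Then $L_h(b_s)=(\pi M_{e_1}\cdots M_{e_t})_s\geqslant0$ and $L_h(1)=P'(h)$. Also $L_{he}(\psi)=L_h(T_e\psi)$ for $\psi\in\mathscr P$. Let $q=f_h(p_1)$ and, provided that $L_h(1)>0$, let

$$\mu_k=L_h\bigl((x-q)^k\bigr)/L_h(1).$$

After $h$, the linear model gives $A_1$ probability $q$, and the $N$-state model gives it probability $q+\mu_1$.

By (5.1) and (5.2), $0\leqslant L_h(x^iy^j)\leqslant L_h(1)$ for $i,j\leqslant K$. Since $(x-q)^N=(x-q)^K(1-q-y)^K$, it follows that

$$|\mu_N|\leqslant(1+q)^K(2-q)^K\leqslant2^N. \tag{5.4}$$

Now $\varphi_e(x)=\varphi_e(q)(1+g(x-q))$ with $|g|\leqslant1/\tau$, and $f_e(x)-f_e(q)=\lambda_e(x-q)$. Therefore $L_{he}(1)=L_h(1)\varphi_e(q)(1+g\mu_1)$, and the moments belonging to $he$ are

$$\mu_k'=\lambda_e^k\,\frac{\mu_k+g\mu_{k+1}}{1+g\mu_1},\qquad1\leqslant k<N. \tag{5.5}$$

Set $a_N=2^N$ and $a_k=2\lambda^ka_{k+1}/(\tau(1-\lambda^k))$ for $1\leqslant k<N$. Since

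$$-\sum_{k\geqslant1}\log(1-\lambda^k)\leqslant-\int_0^\infty\log(1-e^{-\kappa u})\,du=\frac{\pi^2}{6\kappa}\leqslant\frac2\theta,$$

we have $a_1\leqslant\epsilon$.

We claim that, for every history, $L_h(1)>0$ and $|\mu_k|\leqslant a_k$ for $1\leqslant k\leqslant N$. The case $k=N$ is (5.4). For the empty history, $\mu_k=0$ when $1\leqslant k<N$. If the claim holds for $h$, then (2.3) gives $1+g\mu_1\geqslant1-\theta/2=(1+\lambda)/2$. Thus $L_{he}(1)>0$ and, by (5.5),

$$|\mu_k'|\leqslant\frac{\lambda^ka_k+(1-\lambda^k)a_k/2}{(1+\lambda)/2}=\frac{1+\lambda^k}{1+\lambda}\,a_k\leqslant a_k.$$

The claim follows, and in particular $|\mu_1|\leqslant\epsilon$.

The relative entropy of the two response distributions on any trial is at most $\mu_1^2/(q(1-q))\leqslant2\epsilon^2/\tau$. The experimenter's choices have the same conditional distributions under both models. By the chain rule, the relative entropy for the whole experiment is at most $2n\epsilon^2/\tau$. Pinsker's inequality gives $\Delta_n\leqslant\epsilon(n/\tau)^{1/2}$. Q.E.D.

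*The upper bound in Theorem 2.1.* If $N\geqslant1/\theta$, then $\log\epsilon\leqslant-\kappa N^2/2+C_1N$, where $C_1$ depends only on $\tau$. Put $r=(\kappa^{-1}\log n)^{1/2}$, and let $N$ be the first even integer exceeding $r+C/\theta$. Since $N^2\geqslant r^2+N(N-r)$ and $\kappa\geqslant\theta$,

$$\epsilon\,n^{1/2}\leqslant\exp\bigl(-(C/2-C_1)/\theta\bigr)$$

for $C\geqslant\max(1,2C_1)$. If $C$ is large enough, the hypotheses of Theorem 2.2 hold and $\Delta_n\leqslant.05$.

### B. Proof of Theorem 2.3

Fix $e$. The responding element and the sample have the same joint distribution as if a nonempty exchangeable set $\Sigma$, with size distribution $\nu_e$, were drawn first and the responding element were chosen uniformly from it. Suppose that the elements begin the trial conditioned to $A_1$ independently with probability $p$. The responding element is always reconditioned. Hence *the response is independent of $\Sigma$ and of the new configuration*.

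(i) Include each element in $\Sigma$ independently with probability $\theta_e$, but replace an empty sample by one random element. Without that replacement, the new configuration would be independent with parameter $f_e(p)$. Given the response, it therefore differs from such a configuration by at most $\lambda^m$ in total variation.

Consider the process in which, after each of the first $t$ trials, the elements are redrawn independently with the current probability of the linear model. For $t=0$ this is the sampling model, and for $t=n$ its data are those of the linear model. Consecutive values of $t$ give distributions at distance at most $\lambda^m$. This proves (i).

(ii) Divide the $m$ elements into $D+1$ groups of size $b=\lceil\kappa^{-1}\log2\rceil$. Under independent sampling at rate $\theta_e$, a group is met with probability $\omega=1-\lambda_e^b\geqslant1/2$. Choose the set $G$ of groups that are met with probability

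$$\omega^{|G|}(1-\omega)^{D+1-|G|}-(-1)^{|G|}(1-\omega)^{D+1}.$$

This is nonnegative, and it vanishes when $G$ is empty. The second term cancels on summing over the status of any one group. Within each group of $G$, take an independent sample conditioned to be nonempty. Finally, permute the elements at random. The resulting set $\Sigma$ is exchangeable and never empty, and any $D$ elements belong to it independently with probability $\theta_e$.

Identify a function on $\{0,\ldots,m\}$ with its expectation under the binomial distribution with parameters $m$ and $p$. This is a bijection onto the polynomials of degree at most $m$. It takes the nonnegative functions onto the cone $\mathscr B$ generated by the $x^iy^j$ with $i+j\leqslant m$. The matrix $M_e$ becomes an operator $T'_e$ that preserves $\mathscr B$, and $P'(w)=T'_w1(p_1)$.

The monomial $x^iy^j$ is the probability of a specified pattern on $i+j$ specified elements. By the independence properties just noted,

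$$T'_e(x^iy^j)=T_e(x^iy^j)\qquad\text{if } i+j\leqslant D. \tag{5.6}$$

Now regard $x$ and $y$ as separate variables. Let $T_e$ substitute $\lambda_ex+\theta_e\gamma$ and $\lambda_ey+\theta_e(1-\gamma)$ for them, where $\gamma$ is the limit point for $e$, and then multiply by $x$ or $y$. Let $J$ delete all terms of total degree greater than $D$. Define $\psi_w=1$ for the empty word, and $\psi_{ev}=T_eJ\psi_v$. These polynomials have nonnegative coefficients and degree at most $D+1\leqslant m$. The identity

$$\varphi_{ev}-\psi_{ev}=T_e(I-J)\varphi_v+T_eJ(\varphi_v-\psi_v)$$

yields, by induction, the coefficientwise inequalities

$$0\leqslant\varphi_w-\psi_w\leqslant\sum_{w=uv,\ |u|\geqslant1}T_u(I-J)\varphi_v. \tag{5.7}$$

On the line $x+y=1$, (5.6) gives

$$T'_{ev}1-\psi_{ev}=T'_e(T'_v1-\psi_v)+T'_e(I-J)\psi_v,$$

so $T'_w1-\psi_w\in\mathscr B$ by induction. Thus both $P(w)$ and $P'(w)$ are at least $P_0(w)=\psi_w(p_1,1-p_1)$.

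It suffices to consider nonrandomized experiments. At any stage, the words $v$ that can complete the current subject's record are the leaves of a finite binary tree. Let $q$ be the current probability of $A_1$, and let $z\geqslant1$. In $\varphi_v(zq,z(1-q))$, the factors contributed by the two branches at a node of depth $k$ have sum at most $1+(z-1)\lambda^k$. Hence

$$\sum_v\bigl((I-J)\varphi_v\bigr)(q,1-q)\leqslant z^{-D-1}\prod_{k\geqslant0}(1+z\lambda^k).$$

For $z=\lambda^{-D}$ the right side is at most

$$\lambda^{D(D+1)/2}\prod_{k\geqslant0}(1+\lambda^k)^2\leqslant e^{2/\theta}\lambda^{D(D+1)/2}=\eta.$$

The data consist of one word $w_l$ for each subject. The total variation distance is at most the sum, over all possible data, of

$$\prod_lP(w_l)-\prod_lP_0(w_l)\leqslant\sum_k\bigl(P(w_k)-P_0(w_k)\bigr)\prod_{l\neq k}P(w_l).$$

Insert (5.7), and classify the terms by the trial $t\leqslant n$ on which $u$ ends. For fixed $t$, summation over later subjects gives 1, summation over $v$ gives at most $\eta$, and summation over the first $t$ trials gives 1. Therefore $\Delta_n\leqslant n\eta$. Q.E.D.

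## 6. PROOFS OF THEOREMS CONCERNING DISCRIMINATION

### A. Proof of Theorem 2.4

**LEMMA 6.1.** *If $\Delta_n\leqslant.05$, then $|P(w)-P'(w)|\leqslant3(|w|/n)^{1/2}$ for every word $w$.*

*Proof.* It may be assumed that $1\leqslant|w|\leqslant n$. Give the outcomes in $w$ to each of $k=\lfloor n/|w|\rfloor$ subjects. The proportion who make the responses in $w$ has mean $P(w)$ or $P'(w)$, and variance at most $1/(4k)$. If the means differed by more than $2k^{-1/2}$, Chebyshev's inequality at their midpoint would give $\Delta_n\geqslant1/2$. Finally, $k\geqslant n/(2|w|)$. Q.E.D.

Let $e_*$ be an event with $\theta_{e_*}=\theta$, and let $v_k$ consist of $k$ repetitions of $e_*$.

**LEMMA 6.2.** *There are coefficients $B_{ks}$ such that $p^s=\sum_{k\leqslant s}B_{ks}\varphi_{v_k}(p)$ and $\sum_k|B_{ks}|\leqslant3^s\lambda^{-s^2/2}$.*

*Proof.* We have

$$\varphi_{v_k}(p)=\pm\lambda^{k(k-1)/2}\prod_{i<k}(p-\rho_i),\qquad\rho_i=\gamma+\lambda^{-i}(\rho_0-\gamma),$$

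where $\gamma$ is the limit point for $e_*$ and $\rho_0$ is 0 or 1. Thus $|\rho_i|\leqslant2\lambda^{-i}$. In Newton's interpolation formula for $p^s$, the coefficient of $\prod_{i<k}(p-\rho_i)$ is the sum of the $\binom sk$ monomials of degree $s-k$ in $\rho_0,\ldots,\rho_k$. Consequently

$$|B_{ks}|\leqslant\binom sk2^{s-k}\lambda^{-k(s-k)-k^2/2}\leqslant\binom sk2^{s-k}\lambda^{-s^2/2}.$$

Summation over $k$ completes the proof. Q.E.D.

**LEMMA 6.3.** *Let $m=\lceil2/\theta\rceil$ and $D\geqslant m$. There is a set $U$ of words, with $D<|U|\leqslant2D$, such that the points $q_u=f_u(p_1)$ satisfy*

$$|u|\leqslant4D,\qquad P(u)\geqslant e^{-CD},\qquad\prod_{u'\neq u}|q_u-q_{u'}|\geqslant e^{-CD}$$

*for all $u\in U$.*

*Proof.* With $c_0=\exp(-3/\tau^2)$, we have $c_0\leqslant\lambda_e^m\leqslant1/7$ for every $e$. Put $e_+=(1,1)$ and $e_-=(2,2)$, and define two blocks, $w_0=e_+^me_-^m$ and $w_1=e_-^me_+^m$. Their operators have a common slope $\Lambda\geqslant c_0^2$. They map $[\gamma_2,\gamma_1]$ into its lowest and highest sevenths, which are at least $\tau$ apart.

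Let $k$ be the least integer with $2^km>D$. Let $U$ consist of the words

$$e_-^a\,w_{i_1}\cdots w_{i_k},\qquad0\leqslant a<m,\quad i_1,\ldots,i_k\in\{0,1\}.$$

Then $|U|=2^km\leqslant2D$ and $|u|\leqslant(2k+1)m\leqslant4D$.

Each $u$ consists of alternating runs of $e_-$ and $e_+$, of length at most $2m$. Every run starts at distance at least $\tau$ from the limit point that it approaches, and so ends at distance at least $\tau c_0^2$ from it. During a run the required response becomes more probable. Hence each response in $u$ has conditional probability at least $\tau c_0^2$, and $P(u)\geqslant e^{-CD}$.

Fix $u$. For $0\leqslant s<k$, there are $2^{-s-1}|U|$ words $u'$ that share exactly $s$ final blocks with $u$. For these, $|q_u-q_{u'}|\geqslant\tau\Lambda^s$. Together they contribute at least $(\tau\Lambda)^{|U|}$ to the product.

The remaining words differ from $u$ only in the exponent $a$. For them, H1 gives

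$$|q_u-q_{u'}|\geqslant\Lambda^k\tau c_0\theta|a-a'|\geqslant\Lambda^k\tau c_0|a-a'|/m.$$

Since $a!\,(m-1-a)!/m^{m-1}\geqslant(2e)^{-m}$, they contribute at least $(\Lambda^k\tau c_0/(2e))^m$. As $km\leqslant2D$, the lemma follows. Q.E.D.

Suppose that an $N$-state model has $\Delta_n\leqslant.05$, and take $D=\max(N,m)$. Consider the matrices

$$H_{uk}=P(uv_k),\qquad H'_{uk}=P'(uv_k),\qquad u\in U,\quad0\leqslant k\leqslant D.$$

The product formula for $P'$ shows that $H'$ has rank at most $N$.

By Lemma 6.3, the Lagrange polynomials for the nodes $q_u$ have coefficients bounded by $e^{CD}$. Hence there are numbers $A_{su}$, with $\sum_u|A_{su}|\leqslant e^{CD}$, such that the coefficient of $p^s$ in any polynomial $\psi$ of degree at most $D$ is $\sum_uA_{su}P(u)\psi(q_u)$. By (1.2) and Lemma 6.2, $AHB$ is the identity matrix of order $D+1$.

Since $AH'B$ is singular, some entry of $A(H-H')B$ has modulus at least $1/(D+1)$. Lemma 6.1 now gives

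$$(D+1)^{-1}\leqslant e^{CD}\,3^D\lambda^{-D^2/2}\cdot3(5D/n)^{1/2}.$$

Thus $\log n\leqslant\kappa D^2+CD\leqslant\kappa(D+C/\theta)^2$. Since $D\leqslant N+3/\theta$, the theorem follows. Q.E.D.

### B. Proof of Theorem 2.5

Under a constant outcome, the response counts of a linear learner reveal how many trials have passed. The next lemma shows that a chain with few states cannot keep time so well.

**LEMMA 6.4.** *Let $X_1,X_2,\ldots$ be a homogeneous Markov chain with $N$ states. Let $R$ be independent of it, with $\Pr(R>t)=\beta^t$ for $t\geqslant0$, where $0<\beta<1$. Let $Z\geqslant z_0$ be a random variable whose conditional distribution, given $R,X_1,\ldots,X_R$, depends only on $X_R$. If $\delta>0$ and $\Pr(|R-Z|\leqslant\delta)\geqslant.9$, then*

$$z_0\leqslant N+6\delta N^{1/2}.$$

*Proof.* Decompose the path $X_1,\ldots,X_R$ at its last exits. Put $s_1=X_1$, and let $s_{j+1}$ be the state that follows the last visit to $s_j$, stopping when $s_k=X_R$. These states are distinct, so $k\leqslant N$. The path consists of loops at $s_1$, a step to $s_2$, loops at $s_2$ that avoid $s_1$, and so on.

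The probability of the path factors over these pieces. Given $s_1,\ldots,s_k$, therefore, $R=k+R_1+\cdots+R_k$, where the $R_j$ are independent with characteristic functions

$$\chi_j(u)=\frac{1-F_j(1)}{1-F_j(e^{iu})}.$$

Here $F_j(\zeta)$ is the sum, over first-return loops at $s_j$ that avoid $s_1,\ldots,s_{j-1}$, of the probability of the loop times $(\beta\zeta)^{\text{length}}$. It has nonnegative coefficients and $F_j(1)<1$, so $\operatorname{Re}(1/\chi_j)\geqslant1$. Thus $\chi_j$ has a continuous argument $\alpha_j\in(-\pi/2,\pi/2)$, and

$$|\chi_j|\leqslant\cos\alpha_j\leqslant\exp(-\alpha_j^2/2). \tag{6.1}$$

Given $s_1,\ldots,s_k$, the variables $R$ and $Z$ are independent. Hence there are a sequence $s_1,\ldots,s_k$ and a number $z\geqslant z_0$ for which the conditional probability of $|R-z|\leqslant\delta$ is at least .9. The corresponding characteristic function $\chi(u)=e^{iku}\prod\chi_j(u)$ satisfies

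$$|\chi(u)e^{-iuz}-1|\leqslant u\delta+.2\leqslant1/2,\qquad0\leqslant u\leqslant u_0=.3/\delta.$$

At $u_0$, its modulus is therefore at least $1/2$, and its continuous argument is at least $u_0z-\pi/6$. By (6.1), $\sum\alpha_j(u_0)^2\leqslant2\log2$. The Schwarz inequality gives

$$u_0z-\pi/6\leqslant ku_0+\sum_j\alpha_j(u_0)\leqslant Nu_0+(2N\log2)^{1/2},$$

and the assertion follows. Q.E.D.

Now put $m=\lceil1/\theta\rceil$, so that $2\leqslant m\leqslant2/\theta$. Give one subject outcome 2 on every trial. Let $Y_t$ be the number of $A_1$ responses on trials $t,\ldots,t+m-1$. In the linear model let $p_t$ be the state on trial $t$, and let $y_t=E[Y_t]$.

For $t\leqslant5m$, every path satisfies $p_t-\gamma_2\geqslant\tau\exp(-10/\tau^2)$ and $p_{t+m}-\gamma_2\leqslant e^{-1}(p_t-\gamma_2)$. Hence

$$y_t-y_{t+1}=E[p_t-p_{t+m}]\geqslant c. \tag{6.2}$$

For the same values of $t$,

$$\operatorname{var}Y_t\leqslant Cm. \tag{6.3}$$

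To prove (6.3), couple two learners in states $p$ and $p'$ so that they respond differently with probability $|p-p'|$. Their distance does not increase if they agree, and it increases by at most $\theta/\tau$ otherwise. Its expectation thus grows by a factor of at most $1+\theta/\tau$ on each trial, and by a bounded factor over $6m$ trials. The two states that can result from a given trial differ by at most $\theta/\tau$. So one response changes the conditional expectation of $Y_t$ by at most $1+Cm\theta$, which is bounded. Thus $Y_t-y_t$ is a sum of at most $6m$ bounded martingale differences, and (6.3) follows.

Take $R$ as in Lemma 6.4, with $\beta=1-1/m$. Let $Z$ be the integer $t\in[m/100,5m]$ for which $y_t$ is nearest to $Y_R$, the smaller being chosen in case of a tie. The probability that $R$ falls outside this interval is less than .02. By (6.2), (6.3), and Chebyshev's inequality, there is a $\delta=Cm^{1/2}$ such that the event

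$$\{R\leqslant5m,\ |R-Z|\leqslant\delta\}$$

has probability at least .97 under the linear model.

This event depends only on $R$ and the first $6m\leqslant12/\theta$ responses. If $n\geqslant12/\theta$ and an $N$-state model has $\Delta_n\leqslant.05$, the event has probability at least .92 under that model. Its states form a Markov chain with transition matrix $M_{12}+M_{22}$, and Lemma 6.4 applies by the Markov property. It gives $m/100\leqslant N+C(mN)^{1/2}$, whence $N\geqslant cm$. Q.E.D.

This also completes the proof of Theorem 2.1.

## APPENDIX. MODELS WITH MORE THAN TWO RESPONSES

Suppose that there are $d+1$ responses and finitely many outcomes. The state $p\in\mathbb R^d$ lists the probabilities of the first $d$ responses, so the response in $e$ has probability $\varphi_e(p)=c_e+g_e\cdot p$. Let $f_e(p)=\lambda p+\theta\gamma_e$, with $0<\theta<1$. The definitions of Sec. 1 and Lemma 6.1 carry over. Constants may now depend on the model.

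**THEOREM 1.** *Suppose that $p_1$ and all $\gamma_e$ give positive probability to every response, and that the $\gamma_e$ do not lie in a hyperplane. Then, as $n\to\infty$,*

$$N(n)\sim\frac1{d!}\Bigl(\frac{\log n}{\kappa}\Bigr)^{d/2}.$$

### A. The Lower Bound

If $\psi$ is a monomial of degree $k$ and $\varphi_e$ is a coordinate, then $\varphi_e\psi=T_e(\psi\circ f_e^{-1})$. By induction, each monomial of degree $k$ is a combination of the $\varphi_v$, $|v|\leqslant k$, with absolute coefficient sum at most $B_k$, where

$$B_0=1,\qquad B_{k+1}=\lambda^{-k}\sum_j\binom kjB_{k-j}.$$

The recursion gives $B_{k-j}\leqslant\lambda^{j(k-1)/2}B_k$. Hence $B_{k+1}\leqslant\lambda^{-k}(1+\lambda^{(k-1)/2})^kB_k$, and so $B_k\leqslant C^k\lambda^{-k^2/2}$.

Choose events $e_0,\ldots,e_d$ with affinely independent limit points, and an integer $b\geqslant d$ with $\lambda^b\leqslant1/2$. A *round* is a word of length $b$ whose $i$th letter is $e_0$ or $e_i$ for $i\leqslant d$, and $e_0$ thereafter. The words $u$ made of $\lceil\log_2(D+1)\rceil$ rounds have $P(u)\geqslant D^{-C}$. The points $f_u(p_1)$ form a product grid in the directions $\gamma_{e_i}-\gamma_{e_0}$, with more than $D$ points on each axis and spacing at least $D^{-C}$.

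Lagrange interpolation along each axis recovers the coefficients of a polynomial of degree at most $D$ with total weight $e^{O(D\log D)}$. The matrix argument of Sec. 6A then shows that $N(n)<\binom{D+d}d$ implies $\log n\leqslant\kappa D^2+O(D\log D)$. This is the required lower bound.

### B. The Upper Bound

Let $S$ be the convex hull of $p_1$ and the $\gamma_e$, and fix $0<a<1$. On real formal power series $F(u)=\sum F_\alpha u^\alpha$ in $d$ variables, define

$$\|F\|=\sum|F_\alpha|w_{|\alpha|},\qquad w_k=Q^k\lambda^{ak^2/2},$$

where $Q$ is chosen below. The series of finite norm form a Banach algebra, since $w_{k+l}\leqslant w_kw_l$. Put $\mathscr E_p(u)=\exp(u\cdot p)$ and

$$A_eF(u)=\mathscr E_{\theta\gamma_e}(u)\,(c_eF+g_e\cdot\nabla F)(\lambda u),\qquad\bar A_eF=A_eF/A_eF(0).$$

Then $A_e\mathscr E_p=\varphi_e(p)\mathscr E_{f_e(p)}$. The number $A_eF(0)$ depends only on the response in $e$, and its sum over responses is $F(0)$.

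A partial derivative followed by $u\mapsto\lambda u$ multiplies the norm of a monomial of degree $k+1$ by at most $(k+1)\lambda^{(1-a)k-a/2}/Q$. This has two consequences. First, with $\rho=\lambda^{(1-a)/2}$, the operator $A_e$ is bounded into the algebra with weights $w_k\rho^{-k}$, so

$$|(A_eF)_\alpha|\,w_{|\alpha|}\leqslant C\rho^{|\alpha|}\|F\|. \tag{1}$$

Second, let $F=\mathscr E_pG$ with $p\in S$ and $G(0)=1$, and put $\delta_p(F)=\|G-1\|$. Then

$$A_eF=\varphi_e(p)\,\mathscr E_{f_e(p)}\bigl(G(\lambda u)+Z\bigr),\qquad Z=(g_e\cdot\nabla G)(\lambda u)/\varphi_e(p).$$

Fix $Q$ so large that $\|Z\|\leqslant(\theta/4)\delta_p(F)$. If $\delta_p(F)\leqslant1$, then $A_eF(0)\geqslant3\varphi_e(p)/4$ and

$$\delta_{f_e(p)}(\bar A_eF)\leqslant\sigma\delta_p(F),\qquad\sigma=\frac{\lambda+\theta/4}{1-\theta/4}<1. \tag{2}$$

Let $W$ be the set of $F$ with $F(0)=1$ and $\delta_p(F)\leqslant1$ for some $p\in S$. Let $\mathscr K$ consist of $\mathscr E_{p_1}$ and all $\bar A_eF$ with $F\in W$. By (2), there is an $\eta>0$ such that $W$ contains every series with constant term 1 that is within $2\eta$ of $\mathscr K$. By (1), $|F_\alpha|w_{|\alpha|}\leqslant h_\alpha=C\rho^{|\alpha|}$ on $\mathscr K$. Let $J_D$ denote truncation to degree $D$.

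**LEMMA 1.** *For large $D$, there is a set $V\subset W$ of at most $\binom{D+d}d+C$ points whose convex hull contains $J_D\mathscr K$.*

*Proof.* Fix $m$ so that $h=\sum_{|\alpha|>m}h_\alpha$ is sufficiently small, and let $\alpha$ range over $m<|\alpha|\leqslant D$. Put

$$Y=J_m\mathscr E_{p_1},\qquad Y_\alpha=Y+\eta\,\frac{u^\alpha}{w_{|\alpha|}},\qquad Y_*=Y-\frac\eta h\sum_\alpha h_\alpha\frac{u^\alpha}{w_{|\alpha|}}.$$

These points lie in $W$ if $h\leqslant\eta$. For $F\in\mathscr K$,

$$J_DF=\sum_\alpha\frac{F_\alpha w_{|\alpha|}+h_\alpha}{\eta}\,Y_\alpha+\frac h\eta\,Y_*+(1-s)F^0,$$

where $s\leqslant3h/\eta$ is the sum of the preceding coefficients and $F^0=(J_mF-sY)/(1-s)$. If $h$ is small, this is a convex combination, and $F^0$ is within $\eta$ of $\mathscr K$.

The polynomials of degree at most $m$ with constant term 1 that are within $\eta$ of $\mathscr K$ form a bounded subset of a finite-dimensional affine space, independent of $D$. Cover this subset by finitely many simplices in that space, each meeting it and of diameter at most $\eta$. Their vertices lie in $W$. Take these vertices, the $Y_\alpha$, and $Y_*$ as $V$. Q.E.D.

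Use $V$ as the state space. By the lemma there are $M_e\geqslant0$ and a probability vector $\pi$ with

$$J_DA_eF=\sum_{F'\in V}M_e(F,F')F'\quad(F\in V),\qquad J_D\mathscr E_{p_1}=\sum_{F\in V}\pi_FF.$$

The row sums are $A_eF(0)$, so this is a finite state model. The conditional mean $F$ of its state, given the history, is changed by $e$ to $J_D\bar A_eF$. The response in $e$ has conditional probability $A_eF(0)$.

Let $p$ be the corresponding state of the linear model, and let $\delta=\delta_p(F)$. Note that

$$\epsilon_D=\sup_{p\in S}\|(I-J_D)\mathscr E_p\|\leqslant C\lambda^{aD^2/2}.$$

Initially $\delta\leqslant C\epsilon_D$. Suppose that $\delta\leqslant1$, and write $A_eF=\varphi_e(p)\mathscr E_{f_e(p)}+A_e(F-\mathscr E_p)$. By (1), truncation changes $\bar A_eF$ by at most $C\epsilon_D+o(1)\delta$, uniformly as $D\to\infty$. By (2), the next value of $\delta$ is at most $(\sigma+o(1))\delta+C\epsilon_D$.

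For large $D$, therefore, $\delta\leqslant C\epsilon_D$ after every history, and the response probabilities of the two models differ by at most $C\epsilon_D$. As in Sec. 5A, $\Delta_n\leqslant C\epsilon_Dn^{1/2}$. It thus suffices to take $D=(\log n/(a\kappa))^{1/2}+O(1)$. Since $a$ may be arbitrarily close to 1, Theorem 1 follows. Q.E.D.
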